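# Exact Sampling of Directed Acyclic Graphs with Node-Specific Indegree Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A modular distribution weights a directed acyclic graph (DAG) by a product of factors, one for the parent set of each node. Exact sampling is known to take polynomial time if all $n$ nodes share one factor that depends only on the number of parents. We show that the factor need not be shared. For arbitrary node-specific indegree weights, we sample exactly in expected polynomial time and approximate the normalizing constant, which generalizes the permanent. This covers uniform sampling with any prescribed indegree sequence. If the factors may also depend arbitrarily on $k$ special parents, the time grows by a factor of $n^k$, and an exponent linear in $k$ is necessary under the randomized exponential time hypothesis. For a shared factor, we reduce the total expected time from $O(n^3)$ to $\tilde O(n)$ plus the size of the output, where $\tilde O$ hides powers of $\log n$.

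## 1 INTRODUCTION

Suppose each node $i$ of an $n$-element set $V$ assigns a nonnegative weight $w_i(S)$ to each possible parent set $S$. We wish to draw a DAG $G$ on $V$ with probability proportional to $w(G)=\prod_i w_i(G_i)$, where $G_i$ is the parent set of $i$. How much symmetry must such a *modular* distribution have for this to be possible in polynomial time?

Modular distributions are the usual priors and posteriors over Bayesian network structures. They also serve to generate random test networks. For arbitrary factors, Talvitie et al. (2019) gave an exact sampler that takes $3^nn^{O(1)}$ time, and Harviainen and Koivisto (2024) lowered the expected time to $O(2.829^n)$.

The known polynomial-time samplers treat the nodes alike. Kuipers and Moffa (2015) sample from the uniform distribution, Genitrini et al. (2021) also control the number of edges, and Gabryelski et al. (2026) reach optimal time in the uniform case. Talvitie et al. (2019) allow any shared factor $w_i(S)=w(|S|)$. Their sampler spends $O(n^3)$ time on preprocessing and $O(n^2)$ on each DAG, even under an indegree bound that leaves only $O(n)$ edges.

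A shared factor of this form carries two symmetries: a node does not distinguish between its possible parents, and all nodes behave alike as children. The existing recurrences need both in order to replace node sets by their sizes. The second fails as soon as each node has its own indegree bound or sparsity parameter. We know of no earlier polynomial-time sampler, exact or approximate, for general weights $w_i(|S|)$.

We prove that the first symmetry is enough. We also determine how far it can be relaxed. If $k$ nodes are exempt from it, the complexity is $n^{\Theta(k)}$, where the lower bound is conditional. When both symmetries hold, we give an exact sampler whose total time is nearly linear in the size of its output.

Both algorithms encode a DAG so that acyclicity becomes a scheduling constraint on $n$ independent integers, namely that they form a *parking function* (Konheim and Weiss, 1966). Similar encodings are classical for forests (see Yan, 2015) and were used for acyclic automata by Priez (2015). To approximate weighted sums over parking functions, we use the defect states and annealing of Jerrum et al. (2004), together with Lorentzian polynomials (Brändén and Huh, 2020). The flow construction and the restricted variance bound in Section 3.3 adapt an argument that we recall from work on the common bases of two matroids (OpenAI, 2026). Our sums are weighted instances of that problem, so Proposition 9 may also follow from that work. We could not consult it, and we prove everything we need.

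Section 2 states the results. Sections 3–5 prove them, and Section 6 discusses their practical scope.

## 2 OVERVIEW

### 2.1 PROBLEMS

**PARTLY SYMMETRIC DAG SAMPLING**
*Input:* A set $V$, a subset $X$ of $k$ *special* nodes, and natural numbers $w_i(Y,j)$ for all $i\in V$, $Y\subseteq X$, and $0\le j<n$.
*Output:* A DAG $G$ with probability proportional to $\prod_i w_i(G_i\cap X,\,|G_i\setminus X|)$.

The case $k=0$ is that of node-specific indegree weights, and $k=n$ is the general modular problem. Our second problem is due to Talvitie et al. (2019).

**SYMMETRIC DAG SAMPLING**
*Input:* A set $V$ and natural numbers $w(0),\dots,w(n-1)$.
*Output:* A DAG $G$ with probability proportional to $\prod_i w(|G_i|)$.

We write $Z$ for the total weight of all DAGs. A sampler may assume that $Z>0$.

### 2.2 MODEL OF COMPUTATION

For the first problem, the weights are written in binary, $N$ is the length of the input, and we count bit operations and fair coin tosses. For the second, we use a word RAM with $\Theta(\log n)$-bit words and access to random words. There each weight is a floating-point number whose mantissa and exponent occupy $O(1)$ words. In both models the output must have exactly the required distribution.

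### 2.3 RESULTS

**Theorem 1.** PARTLY SYMMETRIC DAG SAMPLING *has an exact algorithm with expected time $n^kN^{O(1)}$. Moreover, in time $n^k(N/\epsilon)^{O(1)}$ one can compute a number that lies in $(1\pm\epsilon)Z$ with probability at least $3/4$.*

For example, give each node an arbitrary set of permitted indegrees. The DAGs that respect these sets can then be sampled uniformly, and counted approximately, in polynomial time. Reversing the edges gives the same for outdegrees.

**Theorem 2.** SYMMETRIC DAG SAMPLING *has an exact algorithm with expected time $\tilde O(n)+O(\bar m)$, preprocessing included, where $\bar m$ is the expected number of edges.*

Listing the output already takes $\Omega(n+\bar m)$ expected time.

The last theorem shows that Theorem 1 cannot be extended much. Call an instance *two-colored* if $w_i(Y,j)$ depends on $Y$ only through $|Y|$ and has $O(n^3)$ bits. Such an instance is given by a table of size polynomial in $n$.

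**Theorem 3.**
*(a) Computing $Z$ exactly is #P-hard for $k=0$.*
*(b) Unless* NP = RP, *two-colored instances cannot be sampled in expected polynomial time.*
*(c) Under the randomized exponential time hypothesis, there is an $\alpha>0$ such that for no sufficiently large fixed $k$ can two-colored instances be sampled in expected time $O(n^{\alpha k})$.*

### 2.4 OUTLINE

The idea is to name each parent by its position in a topological order. Take $V=\{1,\dots,n\}$.

**Definition 1.** In the *canonical order* $v_1,\dots,v_n$ of a DAG $G$, the node $v_s$ is the smallest unlisted node whose parents are all among $v_1,\dots,v_{s-1}$. The *code* of $G$ consists of the sets $C_i=\{s:v_s\in G_i\}$. Its *release vector* $\tau$ has the entries $\tau_i=\max(C_i\cup\{0\})$.

Both samplers proceed as follows.

**Step 1** Draw the release vector.
**Step 2** Draw the sets $C_i$ independently, given their maxima.
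**Step 3** Decode the sets into a DAG.

The difficulty lies in Step 1. For Theorem 1 we approximate the marginal probabilities of $\tau$ by a Markov chain and then remove the approximation error. For Theorem 2 it suffices to draw the histogram of $\tau$. This is a lattice path, which we draw by divide and conquer.

### 2.5 NOTATION

We assume $n\ge2$ and put $T=\{0,\dots,n-1\}$. The *deficiency* of $\tau\in T^n$ is

$$\operatorname{def}(\tau)=\max_{t\in T}\big(|\{i:\tau_i\ge t\}|-(n-t)\big)\ \ge 0 .$$

The vector is a *parking function* if its deficiency is zero. Equivalently, for each $s\le n$, at least $s$ entries are less than $s$. For nonnegative vectors $p_1,\dots,p_n$ indexed by $T$, their *parking sum* is the sum of $\prod_ip_i(\tau_i)$ over all parking functions.

## 3 PROOF OF THEOREM 1

We first identify the possible codes.

**Lemma 4.** *Taking the code is a bijection from the DAGs on $V$ to those $n$-tuples of subsets of $\{1,\dots,n-1\}$ whose release vector is a parking function. The canonical order is recovered by*

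$$v_s=\min\{i\notin\{v_1,\dots,v_{s-1}\}:\tau_i<s\}.\tag{1}$$

*Proof.* The parents of $i$ are among $v_1,\dots,v_{s-1}$ exactly when $\tau_i<s$. This gives (1). Hence $v_1,\dots,v_s$ all have entries less than $s$, and $\tau$ is a parking function. By (1), the code determines the order and therefore the DAG.

Conversely, take a tuple whose release vector is a parking function. The set in (1) is then never empty, so (1) defines an order. Put $G_i=\{v_s:s\in C_i\}$. The position of $i$ exceeds $\tau_i$, so $G$ is acyclic. Induction on $s$ shows that the order is canonical for $G$. Thus $G$ has the given code. ∎

### 3.1 REDUCTION TO PARKING SUMS

For $0\le s\le n$ and $\rho\in T^s$, let $Z(\rho)$ be the total weight of the DAGs whose release vector begins with $\rho$.

**Lemma 5.** *Each $Z(\rho)$ is a sum of at most $n^k$ parking sums of integer vectors, and the vectors of each can be computed in time $N^{O(1)}$. Given a full vector $\tau$, we can compute $Z(\tau)$ in time $N^{O(1)}$. If $Z(\tau)>0$, we can draw a DAG conditionally on $\tau$ in expected time $N^{O(1)}$.*

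*Proof.* Number the nodes so that $X=\{1,\dots,k\}$. By (1), position $s$ goes to the smallest unlisted special node $x$ with $\tau_x<s$ whenever there is one. The positions of the special nodes thus depend only on $\xi=(\tau_1,\dots,\tau_k)$. Discard any $\xi$ for which this rule fails to place all of them within $n$ steps, as no parking function extends it.

Fix one of the remaining $\xi$. For a set $C$ of positions, let $X_C$ be the set of special nodes placed in $C$. The factor of node $i$ is $w_i(X_{C_i},|C_i|-|X_{C_i}|)$, which depends on $C_i$ alone. Let $p_i(t)$ be the sum of this factor over all $C_i$ with $\max(C_i\cup\{0\})=t$. Reset $p_i(t)$ to zero if $\tau_i=t$ contradicts $\xi$ or $\rho$. By Lemma 4, the parking sum of these vectors is the contribution of $\xi$ to $Z(\rho)$.

To compute $p_i(t)$, group the sets $C$ by $X_C$ and $|C|$. There are at most $2^kn\le N$ groups, and the size of each nonempty group is a binomial coefficient. Given a parking function $\tau$, we have $Z(\tau)=\prod_ip_i(\tau_i)$, and the sets $C_i$ are independent. For each $i$ we draw a group and then a uniform member of it. ∎

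### 3.2 A QUADRATIC INEQUALITY

We soften the parking constraint so that all weights are positive. For $0<q\le1$, define

$$M(u_1,\dots,u_n)=\sum_{\tau\in T^n}q^{\operatorname{def}(\tau)}\prod_iu_i(\tau_i).$$

This form is symmetric and multilinear.

We use the following facts from Brändén and Huh (2020, Sect. 2 and Thm. 4.10). If rk is the rank function of a matroid and $0<q\le1$, then each homogeneous part of $\sum_Aq^{-\operatorname{rk}(A)}\prod_{e\in A}x_e$ is Lorentzian. Differentiation and nonnegative linear substitution preserve this property. The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.

**Lemma 6.** *Let $u_1,\dots,u_{n+2}$ be nonzero nonnegative vectors. Put $Q_{il}=M(u_r:r\ne i,l)$ for $i\ne l$, and $Q_{ii}=0$. Then for all real $h_1,\dots,h_n$,*

$$Q_{n+1,n+2}\sum_{i,l\le n}h_ih_lQ_{il}\ \le\ 2\Big(\sum_{i\le n}h_iQ_{i,n+1}\Big)\Big(\sum_{i\le n}h_iQ_{i,n+2}\Big).$$

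*Proof.* By continuity we may assume that all entries $u_i(t)$ are positive. Consider the transversal matroid on $E=\{1,\dots,n+2\}\times T$ in which $(i,t)$ may be matched to any of $t+1,\dots,n$. By the deficiency form of Hall's theorem, an $n$-element set $B$ whose second coordinates form $\tau$ has rank $n-\operatorname{def}(\tau)$.

In the dual matroid, $E\setminus B$ has rank $|E|-n-\operatorname{rk}(E)+\operatorname{rk}(B)$. Therefore

$$\sum_{|B|=n}q^{\,n-\operatorname{rk}(B)}\prod_{e\notin B}x_e$$

is Lorentzian. Substitute $x_{(i,t)}=y_i/u_i(t)$ and differentiate $n-1$ times with respect to every $y_i$. A set $B$ survives exactly when it has at most one element with each first coordinate. The result is a positive multiple of $\sum_{i<l}Q_{il}y_iy_l$. So $Q$ has at most one positive eigenvalue.

Form the Gram matrix, with respect to $Q$, of the last two unit vectors and $(h_1,\dots,h_n,0,0)$. It also has at most one positive eigenvalue, and it has one because $Q_{n+1,n+2}>0$. Its determinant is thus nonnegative. That determinant is $Q_{n+1,n+2}$ times the right side minus the left side of the claim. ∎

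Fix strictly positive vectors $p_1,\dots,p_n$. Let $z=M(p_1,\dots,p_n)$, and let $z_{ij}$ be the same value with the $i$th argument replaced by $p_j$. For $s\ne j$ and any $d\in V$,

$$z_{sj}\,z_{jd}\le4\,z\,z_{sd}.\tag{2}$$

To see this, apply Lemma 6 to the list consisting of $p_j,p_j$, the vectors $p_l$ with $l\ne s,j$, and $p_s,p_d$, with $h=(1,1,0,\dots,0)$.

### 3.3 THE MARKOV CHAIN

A *state* is a vector $\tau\in T^n$ with a *label*, which is either $0$ or a pair $ij\in V^2$. Put

$$f(\tau,0)=q^{\operatorname{def}(\tau)}\prod_lp_l(\tau_l),\qquad f(\tau,ij)=f(\tau,0)\,\frac{p_j(\tau_i)}{p_i(\tau_i)}.$$

The labels $0$ and $ij$ have total weights $z$ and $z_{ij}$. We balance them with multipliers $\lambda_0=1$ and $\lambda_{ij}$, which we call *good* if $1/4\le\lambda_{ij}z_{ij}/z\le4$ for all $i,j$. By (2), good multipliers satisfy

$$\lambda_{sd}\le256\,\lambda_{sj}\lambda_{jd}\qquad(s\ne j).\tag{3}$$

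Let $F(\tau,\ell)=\lambda_\ell f(\tau,\ell)$, and let $\pi$ be the distribution proportional to $F$. With good multipliers, every label has probability $\Omega(n^{-2})$ under $\pi$.

The chain stays put with probability $1/2$. Otherwise it chooses two coordinates, two values for them, and a label, all uniformly, and accepts the resulting state by the Metropolis rule for $F$. It is irreducible and reversible with respect to $\pi$.

Call two states adjacent if their vectors differ in at most two coordinates. For a real function $g$ on the states, put

$$\mathcal E(g)=\sum_{\{x,y\}\text{ adjacent}}\min\{F(x),F(y)\}\,(g(x)-g(y))^2.$$

Let $\bar g_A$ be the $f$-weighted mean of $g$ on a set $A$. If $\rho$ fixes some coordinates, we write $\mathcal E_\rho$ and $z^\rho_{ij}$ for the sums restricted to states that agree with $\rho$.

**Lemma 7.** *Let $\rho$ fix the coordinates in $U\subset V$, let $s\notin U$, and put $J=V\setminus(U\cup\{s\})$. Let $d\in V$ and $a,b\in T$. Among the states that agree with $\rho$, let $A$ be those with label $0$ and $\tau_s=a$, and let $B$ be those with label $sd$ and $\tau_s=b$. Then*

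$$(\bar g_A-\bar g_B)^2\le\mathcal E_\rho(g)\Bigg(\frac1{f(A)}+\frac1{\lambda_{sd}f(B)}+\frac1{f(A)f(B)}\sum_{j\in J}\frac{z^\rho_{sj}}{\lambda_{jd}}\Bigg).$$

*Proof.* We express $\bar g_A-\bar g_B$ through differences between adjacent states, and then bound the coefficients.

*A tree of assignments.* Add a coordinate $*$ with $p_*=p_d$. The root of the tree assigns $\rho$ to $U$, the value $a$ to $s$, and the value $b$ to $*$. Each further level assigns one coordinate of $J$, in a fixed order. We write $\sigma c$ for the child of $\sigma$ that uses the value $c$.

Let $p_l^c$ be $p_l$ with all entries except the $c$th set to zero. Put $u_l^\sigma=p_l^{\sigma_l}$ if $\sigma$ assigns $l$, and $u^\sigma_l=p_l$ otherwise. Let $I(\sigma)$ be the set of assigned coordinates outside $U$, and define

$$m_i(\sigma)=M\big(u_l^\sigma:l\in V\cup\{*\},\ l\ne i\big).$$

A leaf $\sigma$ yields one state $\sigma-i$ for each $i\in I(\sigma)$. The state $\sigma-*$ has vector $\sigma|_V$ and label $0$. For $i\ne*$, the state $\sigma-i$ has the same vector with entry $i$ overwritten by $b$, and its label is the pair $(i,d)$. In both cases $f(\sigma-i)=m_i(\sigma)$.

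For any $\sigma$ and $i\in I(\sigma)$, multilinearity shows that $m_i(\sigma)$ is the sum of $f(\sigma'-i)$ over the leaves $\sigma'$ below $\sigma$. Let $g_i(\sigma)$ be the corresponding sum of $f(\sigma'-i)g(\sigma'-i)$. At the root, $m_*=f(A)$ and $m_s=f(B)$.

*Coefficients.* We attach numbers $h_i^\sigma$, $i\in I(\sigma)$, to each $\sigma$ so that

$$\sum_{i\in I(\sigma)}h_i^\sigma m_i(\sigma)=0.\tag{4}$$

At the root, take $h_*=1/f(A)$ and $h_s=-1/f(B)$. Suppose the children of $\sigma$ assign $j$. They inherit the coefficients of $\sigma$, and we add

$$h_j^{\sigma c}=-\frac{v_c^\sigma}{m_j(\sigma)},\qquad\text{where}\quad v_c^\sigma=\sum_{i\in I(\sigma)}h_i^\sigma m_i(\sigma c).$$

Since $m_j(\sigma c)=m_j(\sigma)$, the children satisfy (4). By (4) for $\sigma$ and multilinearity,

$$\sum_cv_c^\sigma=0,\qquad\text{and hence}\quad\sum_ch_j^{\sigma c}=0.\tag{5}$$

The value $g_j(\sigma c)$ does not depend on $c$. By (5), the quantity $\sum_ih_i^\sigma g_i(\sigma)$ therefore equals the sum of the same quantity over the children of $\sigma$. At the root it is $\bar g_A-\bar g_B$. For a leaf $\sigma$, let $x_\sigma$ be a state $\sigma-i$ with the largest value of $F$. Using (4) at the leaves, we get

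$$\bar g_A-\bar g_B=\sum_{\text{leaves }\sigma}\ \sum_ih_i^\sigma f(\sigma-i)\big(g(\sigma-i)-g(x_\sigma)\big).$$

Two distinct states of a leaf are adjacent, agree with $\rho$, and together determine the leaf. The Cauchy–Schwarz inequality thus gives

$$(\bar g_A-\bar g_B)^2\le\mathcal E_\rho(g)\sum_i\sum_{\text{leaves }\sigma}\frac{\big(h_i^\sigma f(\sigma-i)\big)^2}{F(\sigma-i)}.$$

The terms $i=*$ and $i=s$ are the first two terms in the claim. The term $i=j\in J$ is

$$\frac1{\lambda_{jd}}\sum_\sigma\sum_c\frac{(v_c^\sigma)^2}{m_j(\sigma)},\tag{6}$$

where $\sigma$ ranges over the assignments whose children assign $j$.

*A conserved quantity.* Fix $j\in J$. If $\sigma$ has not assigned $j$, define for distinct $i,l\in I(\sigma)$

$$D_{il}(\sigma)=\sum_{c<c'}M\big(p_j^c,\ p_j^{c'},\ (u_r^\sigma)_{r\ne i,l,j}\big),\qquad\Phi(\sigma)=-\sum_{i\ne l}h_i^\sigma h_l^\sigma D_{il}(\sigma),$$

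where the last sum is over ordered pairs.

Suppose the children of $\sigma$ assign some $j'\ne j$. Then their values of $\Phi$ add up to $\Phi(\sigma)$. Indeed, the terms not involving $j'$ add up by multilinearity. The others cancel by (5), because $D_{ij'}$ is the same for all children. At the root,

$$\Phi=\frac{2D_{s*}}{f(A)f(B)}\le\frac{z_{sj}^\rho}{f(A)f(B)}.$$

Now suppose the children of $\sigma$ assign $j$. Apply Lemma 6 to the $n$ vectors $u_r^\sigma$ with $r\ne j$, followed by $p_j^c$ and $p_j^{c'}$. Use the coefficients $h^\sigma$, extended by zeros. Summing over $c<c'$ and using (5) gives

$$-m_j(\sigma)\Phi(\sigma)\le2\sum_{c<c'}v_c^\sigma v_{c'}^\sigma=-\sum_c(v_c^\sigma)^2.$$

The double sum in (6) is thus at most $\sum_\sigma\Phi(\sigma)$, which is the value of $\Phi$ at the root. ∎

The lemma does not show that the whole chain mixes rapidly, but it controls all the averages we need.

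**Proposition 8.** *Suppose the multipliers are good. Let $\phi$ map the states to $[0,1]$ and be constant on each label other than $0$. In the stationary chain, the average of $\phi$ over $L$ consecutive states has variance $O(n^{11}/L)$.*

*Proof.* Let $g$ be any function on the states, and let $\bar g_\ell$ be its mean on label $\ell$.

We first bound the variance of $g$ within label $0$. Let $A_\rho$ be the set of states with label $0$ and prefix $\rho$. Revealing the coordinates in order gives

$$\sum_\tau f(\tau,0)\big(g(\tau,0)-\bar g_0\big)^2=\sum_{s=1}^n\ \sum_{\rho\in T^{s-1}}\ \sum_af(A_{\rho a})\big(\bar g_{A_{\rho a}}-\bar g_{A_\rho}\big)^2.\tag{7}$$

For fixed $s$ and $\rho$, choose $d$ and $b$ in Lemma 7 to maximize $\lambda_{sd}f(B)$. Replacing the mean $\bar g_{A_\rho}$ by $\bar g_B$ can only increase the sum over $a$. By maximality,

$$\lambda_{sj}z^\rho_{sj}\le n\lambda_{sd}f(B)\qquad\text{and}\qquad\lambda_{ss}f(A_{\rho a})\le\lambda_{sd}f(B).$$

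Also $\lambda_{ss}\ge1/4$, since $z_{ss}=z$. Lemma 7 and (3) now bound each summand by $(5+256n^2)\mathcal E_\rho(g)$. For fixed $s$ we have $\sum_\rho\mathcal E_\rho(g)\le\mathcal E(g)$. So (7) is $O(n^4)\,\mathcal E(g)$.

Next we compare the labels $0$ and $sd$. Use Lemma 7 with $U=\emptyset$, and average over $a,b$ with the weights $f(A)f(B)/(zz_{sd})$. Jensen's inequality, goodness, and (2) give

$$(\bar g_0-\bar g_{sd})^2\le\mathcal E(g)\Bigg(\frac nz+\frac n{\lambda_{sd}z_{sd}}+n^2\sum_{j\ne s}\frac{z_{sj}}{\lambda_{jd}\,z\,z_{sd}}\Bigg)=O(n^3)\,\frac{\mathcal E(g)}z.$$

Let $\tilde g$ equal $g$ on label $0$ and $\bar g_\ell$ on every other label $\ell$. The two bounds imply $\operatorname{Var}_\pi\tilde g=O(n^5)\,\mathcal E(g)/\sum_xF(x)$.

Let $P$ be the transition matrix. Each adjacent state is proposed with probability $\Omega(n^{-6})$, so $\mathcal E(g)/\sum_xF(x)=O(n^6)\langle g,(I-P)g\rangle_\pi$. Put $\psi=\phi-\mathbb E_\pi\phi$. Then

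$$\langle\psi,g\rangle_\pi^2=\langle\psi,\tilde g\rangle_\pi^2\le\operatorname{Var}_\pi\tilde g=O(n^{11})\,\langle g,(I-P)g\rangle_\pi.$$

Taking $g=\sum_{r\ge0}P^r\psi$ yields $\sum_{r\ge0}\langle\psi,P^r\psi\rangle_\pi=O(n^{11})$. The terms of this series are nonnegative because the chain is lazy and reversible. The variance in the claim is at most $2/L$ times their sum. ∎

### 3.4 ANNEALING

**Proposition 9.** *Let $p_1,\dots,p_n$ have integer entries in $[0,W]$, where $W\ge1$, and let $0<\epsilon\le1/2$. With probability at least $3/4$, their parking sum can be estimated within a factor $1\pm\epsilon$ in worst-case time polynomial in $n$, $\log W$, and $1/\epsilon$.*

*Proof.* Put $\theta=1-1/(4n)$. In *stage* $r$, use $q=\theta^r$ and the vectors with entries $\max\{p_i(t),W\theta^r\}$. Write $f^{(r)}$ and $z^{(r)}$ for the resulting quantities, and put $\mu_r(\tau)=f^{(r)}(\tau,0)/z^{(r)}$.

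In stage $0$ all states have the same weight, so $z^{(0)}=(nW)^n$ and unit multipliers are good. Each new stage multiplies the weight of every state by a number in $[\theta^{2n},1]\subseteq[1/2,1]$. Choose a polynomially bounded $R$ with $(nW)^n\theta^R\le\epsilon/4$. Then $z^{(R)}$ is at least the parking sum and exceeds it by at most $\epsilon/4$.

Consider a run of $L$ states in stage $r$ with good multipliers. Suppose it starts at label $0$ with $\tau\sim\mu_{r-1}$, where $\mu_{-1}=\mu_0$. Since $\mu_{r-1}\le2\mu_r$, the starting law is at most $O(n^2)\pi$. Every average covered by Proposition 8 thus has root mean square error at most $\gamma=O(\sqrt{n^{13}/L})$.

Let the run return the vector at a uniformly chosen visit to label $0$. For a set of states with label $0$, let $a$ be its stationary probability and $\hat a$ its frequency in the run. Define $b$ and $\hat b$ likewise for the whole label. Then

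$$|\hat a/\hat b-a/b|\le\big(|\hat a-a|+|\hat b-b|\big)/b.$$

Taking expectations shows that the returned vector is within $O(n^2\gamma)$ of $\mu_r$ in total variation.

We process $r=0,\dots,R-1$ in turn, assuming that the multipliers for stages $0,\dots,r$ are good. With fresh randomness, draw a uniform vector and pass it through one run of each of these stages. The start of the last run is within $O(Rn^2\gamma)$ of $\mu_{r-1}$. In that run, average the indicator of each label. Also average the function that equals $f^{(r+1)}/f^{(r)}$ on label $0$ and vanishes elsewhere.

These $O(n^2)$ functions all have means $\Omega(n^{-2})$. By Markov's inequality, all the averages have relative error at most $\epsilon/(20R)$, except with probability $O(n^4R\gamma/\epsilon)$. Their ratios give estimates of $z^{(r+1)}/z^{(r)}$ and of every $z/z_{ij}$. Round the latter to the nearest power of two on the logarithmic scale. They are then correct within a factor $2$, and so are good multipliers for stage $r+1$.

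A polynomial $L$ makes the total failure probability at most $1/8$. Multiply $z^{(0)}$ by the estimated ratios. Return zero if the product is below $1/2$, and the product otherwise. As the parking sum is an integer, the answer has the required accuracy. All probabilities used are rationals of polynomial length, so polynomially many fair bits simulate them with total error below $1/8$. ∎

### 3.5 SAMPLING

We first reduce the failure probability without using much memory. For each of the polynomially many thresholds $(1+\epsilon)^j/2$ up to $2(nW)^n$, run Proposition 9 repeatedly and take a majority vote on whether the estimate reaches the threshold. Return the largest accepted threshold, or zero if there is none.

Rescale $\epsilon$ and add up the parking sums of Lemma 5 one at a time. We can then estimate any $Z(\rho)$ within a factor $e^{\pm\epsilon}$, with failure probability $2^{-m}$, in time $n^km(N/\epsilon)^{O(1)}$ and space $(N/\epsilon)^{O(1)}+O(\log m)$. This proves the counting part of Theorem 1.

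Let $\mu(\tau)=Z(\tau)/Z$ and $\epsilon=1/(4n)$. The following trial is that of Jerrum et al. (1986). Compute an estimate $\hat Z$ of $Z$. Draw $\tau$ one coordinate at a time, in proportion to the estimated weights of the extensions of the current prefix. If $\kappa$ is the product of the probabilities used, accept with probability $\min\{1,Z(\tau)/(3\hat Z\kappa)\}$. Reject if any denominator is zero.

Imagine that the estimates for all prefixes are drawn beforehand, and that each inaccurate one is replaced by the true value. Then $Z(\tau)/(\hat Z\kappa)\le e^{(2n+1)\epsilon}<3$. Given the estimates, the trial returns each $\tau$ with probability exactly $Z(\tau)/(3\hat Z)$. It therefore succeeds with probability at least $1/4$, and its output has law $\mu$.

The real procedure makes at most $m$ trials. It realizes each random choice by at most $m$ rounds of rejection from fair bits, and it fails if either limit is reached without success. By coupling it with the imagined procedure, its output law $\nu$ is within

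$$\delta=2^{-m/3}+n^kN^{O(1)}m\,2^{-m}$$

of $\mu$ in total variation. It never returns a vector with $\mu(\tau)=0$.

We remove the remaining error by a rarely used exhaustive computation, as in Göbel et al. (2024). The procedure uses $N^{O(1)}+O(\log m)$ bits of memory. Following the distribution over its memory configurations step by step gives $\nu$ exactly, in time $D=2^{N^{O(1)}}m^{O(1)}$. The same bound covers computing $\mu$.

Put $\eta=2^{-\lceil m/4\rceil}$. Choose $m$ to be a polynomial in $N$ so large that $\delta\le\eta/Z$ and $\eta D\le1$. Every positive $\mu(\tau)$ is at least $1/Z$, so $\nu\le(1+\eta)\mu$ and hence $(1-\eta)\nu\le\mu$.

With probability $1-\eta$, run the procedure. If it is not run or it fails, compute $\mu-(1-\eta)\nu$ and draw a vector in proportion to it. The result has law exactly $\mu$. The slow branch has probability at most $2\eta$, so the expected time is $n^kN^{O(1)}$. Lemma 5 turns the vector into a DAG, which completes the proof of Theorem 1.

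## 4 PROOF OF THEOREM 2

Now all nodes have the same vector in Lemma 5, namely

$$p(0)=w(0),\qquad p(t)=\sum_{j=1}^t\binom{t-1}{j-1}w(j)\quad(t\ge1).$$

Note that $p(1)\le p(2)\le\dots\le p(n-1)$.

Let $c_t=|\{i:\tau_i=t\}|$, and define the *height* $h_t=c_0+\dots+c_t-t-1$. Call the histogram $c$ *valid* if all heights are nonnegative and $h_{n-1}=0$. By Lemma 4, the histogram of a random DAG has the law

$$\mu(c)\propto\prod_{t\in T}\frac{p(t)^{c_t}}{c_t!}\qquad(c\text{ valid}).\tag{8}$$

Given $c$, the release vector is a uniformly random arrangement of the corresponding multiset.

### 4.1 NUMERICAL PRECISION

We compute with floating-point numbers of $O(1)$ words. For any constant $\kappa$, this allows relative error $n^{-\kappa}$ per operation. All positive values that arise lie between $2^{-n^{O(1)}}$ and $2^{n^{O(1)}}$. Their exponents therefore fit, and exact rational arithmetic on them takes polynomial time.

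We can draw an index exactly in proportion to $\ell$ stored numbers as follows. Scale them by a power of two so that the largest lies in $[\ell,2\ell)$, and round up to integers. Draw an index by binary search in the prefix sums, and accept it with the ratio of its scaled value to its rounded value. An attempt succeeds with probability at least $1/2$. The setup takes $O(\ell)$ time, and a draw takes $O(\log n)$ expected time.

Ordinary fast convolution does not give small entries to high relative accuracy, so we need the next lemma. It combines monotone row maxima (Aggarwal et al., 1987) with blockwise rescaling in the spirit of van der Hoeven (2008).

**Lemma 10.** *Let $\kappa$ be a constant and $m\le n^{O(1)}$. Given nonnegative floating-point numbers $\Lambda,x_0,\dots,x_{m-1}$, all the values*

$$y_i=\sum_{j\le i}x_j\frac{\Lambda^{i-j}}{(i-j)!}\qquad(0\le i<m)$$

*can be computed with relative error $n^{-\kappa}$ in time $\tilde O(m)$.*

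*Proof.* The case $\Lambda=0$ is trivial. Otherwise we may take $\Lambda=1$ by rescaling $x_j$ and $y_i$. Pad $m$ to a power of two. Put $A_{ij}=\ln x_j-\ln(i-j)!$, with $A_{ij}=-\infty$ if $x_j=0$ or $j>i$. For $j'<j\le i<i'$ and $x_j,x_{j'}>0$,

$$A_{ij'}+A_{i'j}-A_{ij}-A_{i'j'}=\sum_{u=i}^{i'-1}\sum_{v=j'}^{j-1}\ln\frac{u-v+1}{u-v}\ \ge0.\tag{9}$$

Define $\tilde A$ in the same way from fixed-point approximations of the numbers $\ln x_j$ and $\ln1,\dots,\ln m$, each with error at most $1/(4m)$. Its finite entries are within $1$ of those of $A$. The approximations of $\ln1,\dots,\ln m$ still increase, so the left side of (9) is nonnegative for $\tilde A$ too.

Consequently, in any block of $\tilde A$, the leftmost maximum of a row moves weakly to the right as the row index grows, if we ignore rows with no finite entry. Scanning the middle row and recursing finds all row maxima of an $s\times s$ block in $O(s\log 2s)$ time.

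Put $\beta=\lceil\ln(4mn^\kappa)\rceil+2$. Call a finite entry *relevant* if it is within $\beta$ of the maximum of its full row of $\tilde A$. The other entries contribute at most $n^{-\kappa}y_i/4$ to $y_i$.

For a dyadic $s\times s$ block, let $d$ be its first row index minus its first column index. Call the block *flat* if $d\ge s$ and $s^2\le(4\beta+8)d$. Start from the whole matrix. Discard a block if it has no relevant entry. Otherwise evaluate it if it is flat or $s=1$, and split it into four if not.

We claim that $O(m/s)$ blocks of side $s$ are visited. Suppose three such blocks on one antidiagonal contain relevant entries. Choose relevant entries $(i,j)$ and $(i',j')$ in the outer two, with $j'<j\le i<i'$. The left side of (9) is at most $2\beta+4$. The middle block has $d\ge s$ and supplies $s^2$ terms to the right side, each at least $1/(d+s)\ge1/(2d)$. So the middle block is flat. At most two blocks on each antidiagonal are therefore split, which proves the claim.

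It remains to evaluate a flat block in $\tilde O(s)$ time. For $|r|<s$, put $a_r=d!\,d^{\,r}/(d+r)!$. Then $\exp(-s^2/d)\le a_r\le1$. For $r\ge0$ this follows from $a_r=\prod_{u=1}^r(1+u/d)^{-1}$. For $r<0$ it follows from

$$a_r=\prod_{u=0}^{|r|-1}\Big(1-\frac ud\Big)\ge\prod_{u=0}^{s-1}\Big(1-\frac us\Big)^{s/d}=\Big(\frac{s!}{s^s}\Big)^{s/d}.$$

Thus $a_r\ge n^{-O(1)}$. Up to a known factor, the contribution of the block to $y_i$ is $\sum_j(x_jd^{\,j})\,a_{i-j-d}$. Scale the numbers $x_jd^{\,j}$ in the block so that the largest is $1$. Every row sum is then at least $n^{-O(1)}$, so $O(\log n)$-bit fixed-point numbers give the required relative accuracy. One fast multiplication of $O(s\log n)$-bit integers yields all the row sums. ∎

### 4.2 NUMBER OF RELEASES

The heights may be large, but their increments after time $0$ are small, whatever the weights.

**Lemma 11.** *For all $t\ge1$ and integers $K\ge1$, we have $\mu(c_t>K)\le2/K!$.*

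*Proof.* We may assume $p(t)>0$. Condition on $c_0,\dots,c_{t-1}$. The law of the nonnegative heights $h_t,\dots,h_{n-2}$ is proportional to

$$\prod_{u=t}^{n-1}\frac1{(h_u-h_{u-1}+1)!}\ \cdot\ \prod_{u=t}^{n-2}\Big(\frac{p(u)}{p(u+1)}\Big)^{h_u},$$

where $1/r!=0$ for $r<0$. The first product is log-supermodular because $1/r!$ is log-concave. The second is nonincreasing in the heights, and the event $c_t>K$ is increasing. By the FKG inequality (Fortuin et al., 1971), dropping the second product cannot lower the probability of the event. So it suffices to treat constant $p$.

There remain $L=n-t$ release times and $m=L-h_{t-1}\le L$ nodes. The number of feasible assignments of these times to these nodes is $(L+1-m)(L+1)^{m-1}$ (Konheim and Weiss, 1966). Applying the formula also with $L-1$ times, we get for $1\le r\le m$

$$\Pr(c_t=r)=\binom mr\frac{(L-m+r)L^{m-r-1}}{(L-m+1)(L+1)^{m-1}}\le\frac{L^r}{r!}\cdot r\cdot L^{-r}=\frac1{(r-1)!}.$$

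Summing over $r>K$ gives the claim. ∎

Let $\eta$ be a power of two of order $n^{-\gamma}$, for a constant $\gamma$ chosen below. Call a valid histogram *tame* if $c_t\le K$ for all $t\ge1$. By Lemma 11, some $K=O(\log n)$ makes the probability of the other histograms at most $\eta/4$.

### 4.3 PRECOMPUTATION

We adapt a folklore divide-and-conquer method for lattice paths above a boundary. Let $I$ be an interval of $\ell$ times, and put $\Lambda_I=\sum_{t\in I}p(t)$. Let $H$ be an array of length $|H|$, indexed by the height just before $I$. Define

$$\operatorname{Jump}_I(H)(h')=\sum_{h\le h'+\ell}H(h)\frac{\Lambda_I^{\,h'-h+\ell}}{(h'-h+\ell)!}\qquad(0\le h'<|H|+K\ell).$$

By the multinomial theorem, this sums the weights in (8) over all ways to cross $I$, without checking the intermediate heights. No check is needed if $\ell=1$. Nor is one needed if $h\ge\ell$, since the height falls by at most one per step.

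Accordingly, put $\operatorname{Adv}_I=\operatorname{Jump}_I$ if $\ell=1$. Otherwise split $I$ into halves $I_1,I_2$ and put

$$\operatorname{Adv}_I(H)=\operatorname{Jump}_I(H^{\ge\ell})+\operatorname{Adv}_{I_2}\big(\operatorname{Adv}_{I_1}(H^{<\ell})\big).\tag{10}$$

Here $H^{<\ell}$ is $H$ cut to at most $\ell$ entries, and $H^{\ge\ell}$ is $H$ with those entries set to zero. The output has length $|H|+K\ell$.

Apply this to $I=\{1,\dots,n-1\}$ and $H(h)=p(0)^{h+1}/(h+1)!$ for $0\le h<n$, and store all the arrays. By induction on (10), entry $0$ of the result is the total weight of a set $\mathcal P$ of valid histograms. Each is counted once, because its heights determine the summand taken in every call. All tame histograms lie in $\mathcal P$, because their height rises by at most $K\ell$ in $\ell$ steps.

A call on an interval of length $\ell$ handles arrays of length $O(K\ell)$. The total length of all arrays is thus $O(Kn\log n)$. Each Jump is a shifted instance of Lemma 10. So is the computation of $p$, since

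$$\frac{p(t)}{(t-1)!}=\sum_{j=1}^t\frac{w(j)}{(j-1)!}\cdot\frac1{(t-j)!}.$$

The precomputation therefore takes $\tilde O(n)$ time.

There are $O(n)$ calls. They add and multiply nonnegative numbers and take powers of order $O(Kn)$. Every stored entry hence has relative error $n^{O(1)-\kappa}$, where the constant in the exponent does not depend on $\kappa$.

### 4.4 SAMPLING

We trace (10) backwards from the final height $0$. In each call, choose a summand in proportion to its stored value. For the recursive summand, trace $I_2$ and then $I_1$. For a Jump, choose the starting height $h$ in proportion to its term, and draw $h'-h+\ell$ independent times from $I$ in proportion to $p$.

This takes $\tilde O(n)$ expected time and makes $O(n)$ draws. In exact arithmetic the histogram would have law $\mu(\cdot\mid\mathcal P)$. For a large enough constant $\kappa$, its actual law $\nu_0$ therefore satisfies

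$$(1-\eta)\mu(c)\le\nu_0(c)\le(1+\eta)\mu(c)\qquad\text{for all tame }c.$$

Accept the histogram with probability $1-\eta$ if it is tame, and reject it otherwise. Let $\nu(c)$ be the probability that $c$ is drawn and accepted. Define $\bar\mu=2\eta\mu$ on tame histograms and $\bar\mu=\mu$ on the rest. Then $0\le\mu-\nu\le\bar\mu$, and $\bar\mu$ has total mass at most $3\eta$.

After a rejection, we draw in proportion to $\mu-\nu$, which makes the overall law exactly $\mu$. To do so, repeatedly propose $c$ in proportion to $\bar\mu$, and accept it with probability $(\mu(c)-\nu(c))/\bar\mu(c)$.

Each such round takes expected polynomial time in exact arithmetic. The proposal and the value $\mu(c)$ come from dynamic programming over the time, the height, and one bit that records tameness. The value $\nu(c)$ is a product of explicit branch and multinomial probabilities, because $c$ determines its route through (10). The degree of this polynomial depends on neither $\gamma$ nor $\kappa$.

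The probability of the initial rejection is the mass of $\mu-\nu$. The unconditional expected number of rounds is therefore the mass of $\bar\mu$, at most $3\eta$. For large enough $\gamma$, the correction costs $O(1)$ in expectation.

A random shuffle now gives $\tau$. If $\tau_i=0$, then $C_i$ is empty. If $\tau_i=t\ge1$, then $|C_i|=j$ with probability $\binom{t-1}{j-1}w(j)/p(t)$. Compare a uniform number in $[0,1]$ with the partial sums of these probabilities, for $j=1,2,\dots$ in turn. Each comparison takes constant time at absolute accuracy $\eta$. If one is inconclusive, use exact arithmetic and further bits of the same uniform number. This happens for some node with probability $O(n^2\eta)$, so it again costs $O(1)$ in expectation for large $\gamma$.

Once $j$ is found, let $C_i$ consist of $t$ and a uniform $(j-1)$-subset of $\{1,\dots,t-1\}$. A partial shuffle of a fixed array, undone afterwards, draws the subset in $O(j)$ expected time. Finally, apply (1) with a priority queue and translate positions into nodes. These steps take $O(n\log n+\bar m)$ expected time, which completes the proof of Theorem 2.

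## 5 PROOF OF THEOREM 3

Given values $a_i(r,j)\in\{0,1\}$, put $\Lambda=2^{n^2}$ and

$$w_i(Y,j)=a_i(|Y|,j)\,\Lambda^{|Y|+j}.$$

Call an order of $V$ *admissible* if $a_i(r,j)=1$ whenever node $i$ has $r$ special and $j$ ordinary predecessors. The complete DAGs of positive weight correspond to the admissible orders, and each has weight $\Lambda^{\binom n2}$. There are at most $2^{n(n-1)}$ other DAGs, so their total weight is at most $2^{-n}\Lambda^{\binom n2}$.

Hence $\lfloor Z/\Lambda^{\binom n2}\rfloor$ is the number of admissible orders. For $k=0$, this is the permanent of the arbitrary zero–one matrix $(a_i(0,j))$. Part (a) follows from Valiant (1979).

Furthermore, if an admissible order exists, a sample reveals one with probability at least $4/5$. Stop a sampler after ten times its expected-time bound and check its output. This decides whether an admissible order exists, with one-sided error at most $3/10$. It remains to reduce 3-SAT to that question.

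Take a formula with $v$ variables and $m=O(v^3)$ clauses. Split the variables into $k$ groups of size $\lceil v/k\rceil$, adding dummy variables as needed. Number the assignments of each group from $1$ to $D=2^{\lceil v/k\rceil}$. We use $k$ special nodes and $kDm$ ordinary nodes.

Name the positions in the order of the ordinary nodes by triples $(g,b,e)$, in lexicographic order, where $g$ is a group, $b$ an assignment, and $e$ a clause. We call them *slots*. Special node $g$ must have $g-1$ special predecessors and $(g-1)Dm+b_gm$ ordinary predecessors, for some $b_g\in\{1,\dots,D\}$.

Slot $(g,b,e)$ then has $g-1$ special predecessors if $b\le b_g$, and we call it *early*. Otherwise it has $g$, and we call it *late*. The arguments of $a_i$ thus tell an ordinary node both its slot and whether the slot is early. There are three kinds of ordinary nodes.

- For each $g$, $e$, and $b<D$, a *filler* may take slot $(g,b,e)$ if it is early, or slot $(g,b+1,e)$ if it is late.
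- For each $e$, a *clause node* may take any early slot $(g,b,e)$ such that assignment $b$ of group $g$ satisfies $e$.
- The remaining $(k-1)m$ nodes may take any slot.

In an admissible order, each filler with $b<b_g$ must take slot $(g,b,e)$. The node of clause $e$ must therefore take a slot of the form $(g,b_g,e)$. Hence $b_1,\dots,b_k$ satisfy the formula.

Conversely, suppose $b_1,\dots,b_k$ satisfy the formula. Give the fillers with $b<b_g$ their first option and the others their second. This leaves exactly the slots $(g,b_g,e)$ free. Each clause node takes one whose assignment satisfies its clause, and the unrestricted nodes take the rest. The order is admissible.

For $k=v$, the construction has polynomial size, which proves (b).

The randomized exponential time hypothesis states that, for some $\delta>0$, 3-SAT has no bounded-error algorithm with time $O(2^{\delta v})$ (cf. Impagliazzo and Paturi, 2001). For fixed $k$, we have $n=O(v^32^{v/k})$. A sampler with expected time $O(n^{\alpha k})$ would decide 3-SAT in time $(2^{\alpha v}+2^{O(v/k)})\,v^{O(1)}$. Taking $\alpha=\delta/2$ and $k$ large proves (c).

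## 6 PRACTICE

We have not implemented the algorithms. The polynomial in Theorem 1 has high degree, so that result identifies a tractable class rather than a practical method. The class contains node-specific sparsity priors and degree-constrained null models. It does not contain typical posteriors, in which the data distinguish all the parents.

Theorem 2 is closer to use. Even without fast convolution, Lemma 11 allows the plain recurrence over times and heights to keep only $K=O(\log n)$ terms per entry. This lowers the cubic preprocessing bound to $O(n^2\log n)$ for every shared factor, without any subtraction.

## References

Aggarwal, A., Klawe, M. M., Moran, S., Shor, P., and Wilber, R. (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208.

Brändén, P. and Huh, J. (2020). Lorentzian polynomials. *Annals of Mathematics*, 192(3):821–891.

Fortuin, C. M., Kasteleyn, P. W., and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22:89–103.

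Gabryelski, W., Gołębiewski, Z., and Pépin, M. (2026). Boltzmann sampling and optimal exact-size sampling for directed acyclic graphs. arXiv:2602.08471.

Genitrini, A., Pépin, M., and Viola, A. (2021). Unlabelled ordered DAGs and labelled DAGs: constructive enumeration and uniform random sampling. In *Proceedings of LAGOS 2021*.

Göbel, A., Liu, J., Manurangsi, P., and Pappik, M. (2024). Perfect sampling from rapid mixing. arXiv preprint.

Harviainen, J. and Koivisto, M. (2024). Faster perfect sampling of Bayesian network structures. In *Proceedings of the 40th Conference on Uncertainty in Artificial Intelligence*, PMLR 244:1558–1568.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375.

Jerrum, M., Sinclair, A., and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51(4):671–697.

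Jerrum, M., Valiant, L., and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188.

Konheim, A. G. and Weiss, B. (1966). An occupancy discipline and applications. *SIAM Journal on Applied Mathematics*, 14(6):1266–1274.

Kuipers, J. and Moffa, G. (2015). Uniform random generation of large acyclic digraphs. *Statistics and Computing*, 25(2):227–242.

OpenAI (2026). Approximate counting of common bases of two matroids. Preprint. Cited from memory; bibliographic details not verified.

Priez, J.-B. (2015). Enumeration of minimal acyclic automata via generalized parking functions. In *Proceedings of FPSAC 2015*.

Talvitie, T., Vuoksenmaa, A., and Koivisto, M. (2019). Exact sampling of directed acyclic graphs from modular distributions. In *Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence*, PMLR 115:965–974.

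Valiant, L. G. (1979). The complexity of computing the permanent. *Theoretical Computer Science*, 8(2):189–201.

van der Hoeven, J. (2008). Making fast multiplication of polynomials numerically stable. Technical report, Université Paris-Sud.

Yan, C. H. (2015). Parking functions. In *Handbook of Enumerative Combinatorics*. CRC Press.
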